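\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\MN}{\mathcal{MN}}

\begin{document}

\title{\bf Large-Scale Multiple Testing for a Sparse Mean from One Matrix Normal Observation under Arbitrary Double Dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entrywise testing for matrix-valued data has to cope with dependence along both rows and columns. Existing theory estimates the two covariance matrices, which takes replicated matrices or structural conditions. We show that for sparse signals neither is needed. We observe one $p\times q$ matrix normal array, such as the difference between one treated subject and one control. Its row and column covariances are unknown and may be any positive definite matrices. Suppose that $N=pq$ exceeds an absolute constant, that both dimensions exceed a fixed power of $\log N$, and that the fraction of signals in each row and column is below a fixed negative power of $\log N$. Then a randomized procedure gives valid p-values and controls the false discovery rate at the nominal level. Outside a vanishing fraction of the rows and columns, its power obeys an oracle inequality. The oracle has removed a slowly growing number of row and column factors from the noise. For polynomially related dimensions and polynomially sparse, randomly located signals, the procedure attains the sharp minimax sum of the false discovery and false negative rates. Knowing the covariance would not lower this asymptotic minimax value. All this holds although the variance of an entry cannot be estimated consistently. The constants are large, and the results are theoretical.
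\end{abstract}

\noindent{\bf Keywords:} matrix normal distribution, unreplicated data, false discovery rate, double dependency, minimum-norm interpolation.

\section{Introduction}

In electroencephalography (EEG) and many other experiments, each subject yields a matrix, and the task is to find the entries at which two groups differ. The noise is correlated along both axes. The matrix normal distribution describes this double dependency by a row covariance $U$ and a column covariance $V$, neither of which is known.

Han, Sarkar and Zhang (2021) set two goals for this problem. One is to capture the double dependency without imposing conditions on it. The other is to gain over methods that vectorize the data, such as the principal factor approximation of Fan, Han and Gu (2012) and Fan and Han (2017). Their noodle and sandwich methods approximate the false discovery proportion by plugging in sample correlation matrices. Their error bounds assume eigengaps proportional to the dimension, and they vanish only as the number of subjects grows.

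Other work also passes through covariance estimation. Efron (2009) and Allen and Tibshirani (2012) showed how row and column correlations distort tests computed from one matrix. Zhou (2014) and Hornstein, Fan, Shedden and Zhou (2019) obtained guarantees from one matrix under sparsity and eigenvalue conditions on the precision matrices. Franks, Oliveira, Ramachandran and Walter (2021) and He and Cheng (2026) dispense with such conditions, but need at least a constant multiple of $\max(p/q,q/p)$ centered replicates. For square matrices, uniqueness of the maximum likelihood estimator already takes three (Drton, Kuriki and Hoff, 2021).

We study one subject per group, with no condition on $U$ and $V$ beyond positive definiteness. There are then at least as many covariance parameters as observations, and even the $z$-statistics cannot be recovered. We prove three results for sufficiently large matrices whose mean is sparse in every row and column.
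\begin{itemize}
\item There are entrywise p-values that are valid for every $U$ and $V$. They give false discovery rate (FDR) control with no remainder term (Theorem 1).
\item Outside a vanishing fraction of the rows and columns, the power is governed by the variance left after a limited number of row and column factors are removed. No factor model or eigengap is assumed (Theorem 2).
\item For polynomially related dimensions and polynomially sparse, randomly located signals, the procedure attains the sharp boundary found by Abraham, Castillo and Roquain (2024) for independent noise of known variance. In strict factor models with idiosyncratic shares bounded below, no procedure that knows $U$ and $V$ does asymptotically better (Theorem 3).
\end{itemize}
Without the Kronecker structure, no comparable result is possible from one matrix (Proposition 3).

The method predicts an entry from a small random submatrix by minimum-norm interpolation. Conditionally on the training columns, the residuals are exactly matrix normal. Our main technical point is that a random training size does two jobs for every covariance. It makes the residual variance estimable, unless the noise is already almost perfectly predictable. It also makes the cost of interpolation negligible for most entries.

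Several ingredients come from earlier work. Shen, Ding, Sekhon and Yu (2023) studied the minimum-norm predictor of one panel entry, with model-based inference under independent errors. Factor-adjusted tests go back at least to Friguet, Kloareg and Causeur (2009), and the training columns resemble the negative controls of Gagnon-Bartsch and Speed (2012). Our variance bound is a form of benign overfitting (Bartlett, Long, Lugosi and Tsigler, 2020), and one of its steps is the range-finder argument of Halko, Martinsson and Tropp (2011). Conditioning on a random number of variables is the idea behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Avoiding contamination with small random subsets is due to Fischler and Bolles (1981). We combine p-values as in Meinshausen, Meier and B\"uhlmann (2009).

Section 2 presents the method and its theory. Section 3 discusses the restrictions. The proofs are in the Appendix.

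\section{Main Results}

We use the following notation.
\begin{itemize}
\item $A_{I,J}$ is the submatrix with rows $I$ and columns $J$, and a dot stands for all indices.
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For $A$ of full column rank, $A^+=(A^\top A)^{-1}A^\top$.
\item $\Phi$ is the standard normal distribution function. A vector or matrix is \emph{standard normal} if its entries are independent $\mathcal N(0,1)$ variables.
\item $C$ denotes absolute constants, which may change from line to line.
\end{itemize}

\subsection{Basic Setup}

Let $Y_1,\dots,Y_n\sim\MN(\mu_y,U,V)$ and $Z_1,\dots,Z_m\sim\MN(\mu_z,U,V)$ be independent $p\times q$ matrices. We use only
\[
X=\sqrt{\frac{nm}{n+m}}\,(\overline Y-\overline Z)\sim\MN(\mu,U,V),
\qquad \mu=\sqrt{\frac{nm}{n+m}}\,(\mu_y-\mu_z),
\]
so $n=m=1$ is allowed. Here $\operatorname{cov}(X_{ij},X_{i'j'})=U_{ii'}V_{jj'}$, and $U,V$ are unknown positive definite matrices with correlation matrices $\Sigma_1,\Sigma_2$. Put $\sigma_{ij}^2=U_{ii}V_{jj}$ and $W=X-\mu$.

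We test the $N=pq$ hypotheses $\mu_{ij}=0$. Let $S$ be the support of $\mu$ and $s=|S|$. For a rejection set $\mathcal R$, the false discovery and false negative rates are
\[
\FDR=\E\frac{|\mathcal R\setminus S|}{\max(|\mathcal R|,1)},\qquad
\FNR=\E\frac{|S\setminus\mathcal R|}{\max(s,1)}.
\]
Probabilities include the randomization of the procedure.

Let $L=\lceil\log N\rceil$. The method has one tuning parameter, an integer $K$ with
\begin{equation}\label{eq:K}
L^{70}\le K\le\min(p,q)^{1/4}.
\end{equation}
Let $\mathcal S_K$ be the set of means with at most $qK^{-3}$ nonzero entries in each row and at most $pK^{-3}$ in each column. Their signs and sizes are unrestricted. In Sections 2.2 and 2.3 we assume \eqref{eq:K} and $N\ge N_0$, where $N_0$ is a sufficiently large absolute constant.

\subsection{Tasting Method}

We call the procedure the tasting method, because it samples many small bites of the matrix. Put $d=\lceil\log\log K\rceil$ and $h=L^4$. One round has three steps.

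\medskip\noindent{\bf Step 1.} Independently draw a uniform row $i_0$, a uniform set $I$ of $K$ rows, and a uniform ordered list $J=(j_1,\dots,j_K)$ of distinct columns. Independently of these, draw an integer $k\in[K^{1/4},K^{1/2}]$ with probability proportional to $1/k$. The scaling, training and calibration columns are
\[
J_0=\{j_1,\dots,j_d\},\qquad T=\{j_1,\dots,j_{d+k}\},\qquad H=\{j_{K-h+1},\dots,j_K\}.
\]

\noindent{\bf Step 2.} Scale the rows by setting
\[
w_l^2=\sum_{a\in J_0}X_{la}^2/X_{i_0a}^2,\qquad D=\operatorname{diag}(w_1^{-1},\dots,w_p^{-1}),\qquad \widetilde X=DX.
\]
Let $A=\widetilde X_{I,T}$ and $Q=\Id-AA^+$. For $i\notin I$ and $j\notin T$, compute the residuals
\[
\widehat\mu_{ij}=X_{ij}-X_{i,T}A^+\widetilde X_{I,j},\qquad y_j=Q\widetilde X_{I,j}.
\]

\noindent{\bf Step 3.} Let $M=(y_a^\top y_b)_{a,b\in H}$. For $i\notin I$ and $j\notin J$, set
\begin{equation}\label{eq:se}
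\widehat\tau_{ij}=
\begin{cases}
(1+L^{-1})\,\|y_j\|\,\big(\widehat\mu_{i,H}M^{-1}\widehat\mu_{i,H}^\top/h\big)^{1/2}
&\text{if }\|y_j\|\ge N^{-25}\|\widetilde X_{I,j}\|,\\[3pt]
N^7\,\|y_j\|\,|\widehat\mu_{ij_K}|/\|y_{j_K}\|&\text{otherwise}.
\end{cases}
\end{equation}
The p-value of the round is $2\Phi(-|\widehat\mu_{ij}|/\widehat\tau_{ij})$. It is set to $1$ if $i\in I$ or $j\in J$.

\medskip
We run $L^3$ independent rounds on the same $X$. Let $P_{ij}^*$ be the $L^2$-th smallest of the p-values for $(i,j)$, and put
\[
P_{ij}=\min\{1,\;2LP_{ij}^*+N^{-2}\}.
\]
Finally, we apply the step-up rule to the $P_{ij}$, with critical values
\begin{equation}\label{eq:BY}
\frac{\alpha r}{N\sum_{l=1}^Nl^{-1}},\qquad r=1,\dots,N.
\end{equation}
All quantities are well defined almost surely. The cost is $O(NKL^3)$ arithmetic operations.

Call a round \emph{clean} for $(i,j)$ if $\mu$ vanishes on $(I\cup\{i_0,i\})\times J$ and on $I\times\{j\}$. In a clean round with $i\notin I$ and $j\notin J$,
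\begin{equation}\label{eq:clean}
\widehat\mu_{ij}(X)=\mu_{ij}+\widehat\mu_{ij}(W),\qquad \widehat\tau_{ij}(X)=\widehat\tau_{ij}(W).
\end{equation}
It therefore suffices to understand a round when $\mu=0$. Define $\ell_i\in\mathbb R^p$ by $\ell_i^\top x=x_i-X_{i,T}A^+(Dx)_I$, and let
\[
u_i=\ell_i^\top U\ell_i,\qquad G=Q(DUD)_{I,I}Q,\qquad V'=V_{T^c,T^c}-V_{T^c,T}V_{T,T}^{-1}V_{T,T^c}.
\]

\begin{proposition}
Let $\mu=0$, $i\notin I$ and $j\notin J$. Given Step 1 and $X_{\cdot,T}$, the array
\[
\begin{pmatrix}\widehat\mu_{ij}&\widehat\mu_{i,H}\\ y_j&(y_a)_{a\in H}\end{pmatrix}
\]
is centered matrix normal. Its row covariance has diagonal blocks $u_i$ and $G$, and its column covariance is $V'$ restricted to $\{j\}\cup H$. In particular, $\widehat\mu_{ij}/\tau_{ij}\sim\mathcal N(0,1)$, where $\tau_{ij}^2=u_iV'_{jj}$.
\end{proposition}

This explains \eqref{eq:se}. If the effective rank $\tr G/\|G\|$ is large, then $\|y_j\|^2$ estimates $V'_{jj}\tr G$, and the quadratic form divided by $h$ estimates $u_i/\tr G$. Their product estimates $\tau_{ij}^2$. If the effective rank is small, one more training column tends to remove a definite fraction of $\tr G$. This can happen for only a few values of $k$ before the residuals become negligible. The second line of \eqref{eq:se} covers that remaining case.

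\begin{theorem}
For all positive definite $U,V$, all $\mu\in\mathcal S_K$ and all $(i,j)$ with $\mu_{ij}=0$,
\[
\PP(P_{ij}\le t)\le t\qquad\text{for every }t\in[0,1].
\]
Consequently the tasting method has $\FDR\le\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

The constant $N_0$ does not depend on $U$ or $V$. By conditioning, Theorem 1 also covers any mixture of centered matrix normal noise laws, including matrix $t$ noise.

\subsection{Power}

Consider any decomposition
\begin{equation}\label{eq:split}
\Sigma_a=\Lambda_a+\Gamma_a,\qquad \Lambda_a,\Gamma_a\succeq0,\qquad \operatorname{rank}\Lambda_a\le K^{1/8},\qquad a=1,2.
\end{equation}
This is no restriction, since $\Lambda_1=\Lambda_2=0$ is allowed. The method does not use the decomposition. The covariance of the standardized noise is
\[
\Sigma_2\otimes\Sigma_1=\Lambda_2\otimes\Lambda_1+\Lambda_2\otimes\Gamma_1+\Gamma_2\otimes\Lambda_1+\Gamma_2\otimes\Gamma_1.
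\]
The sandwich representation in Section 2.3 of Han, Sarkar and Zhang (2021) contains the first and last terms only, but the mixed terms do not vanish in general. An oracle who subtracts the first three noise components is left with variance $\sigma_{ij}^2\omega_{ij}^2$, where
\[
\omega_{ij}^2=(\Gamma_1)_{ii}(\Gamma_2)_{jj}\le1.
\]
For example, with equicorrelation $1/2$ along both axes, removing the first component leaves $3/4$ of the variance, whereas $\omega_{ij}^2=1/4$.

Put $\eta=(\log K)^{-3/4}$. The next result compares one round with this oracle.

\begin{proposition}
Let $\mu=0$. For every decomposition \eqref{eq:split} there are numbers $a_i,b_j\ge0$ with $p^{-1}\sum_ia_i+q^{-1}\sum_jb_j\le C/d$ and the following property. For each $(i,j)$, with probability at least $1-a_i-b_j$, we have $i\notin I$, $j\notin J$,
\[
\tau_{ij}^2\le\sigma_{ij}^2(\omega_{ij}^2+\eta/2)\qquad\text{and}\qquad u_i\le2w_i^2\tr G.
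\]
\end{proposition}

\begin{theorem}
Let $\epsilon_K=C(\log\log K)^{-1/2}$ for a suitable absolute constant $C$. For all positive definite $U,V$ and every decomposition \eqref{eq:split}, there are a set $\mathcal I$ of at least $(1-\epsilon_K)p$ rows and a set $\mathcal J$ of at least $(1-\epsilon_K)q$ columns such that, for every nonzero $\mu\in\mathcal S_K$ and every $\alpha\in[1/L,1)$,
\[
1-\FNR\ \ge\ \frac1s\sum_{(i,j)\in S\cap(\mathcal I\times\mathcal J)}
\Phi\left(\frac{|\mu_{ij}|}{\sigma_{ij}(\omega_{ij}^2+\eta)^{1/2}}-z_s\right)-\epsilon_K,
\]
where $z_s=\{2\log(N/s)+10\log L\}^{1/2}$.
\end{theorem}

The sets $\mathcal I$ and $\mathcal J$ do not depend on $\mu$. They omit a vanishing fraction of the signals if every row contains $O(s/p)$ signals and every column contains $O(s/q)$. The same is true, in probability, for randomly located signals. In that case the bound is sharp.

\begin{theorem}
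Let $N\to\infty$, take $K=\lceil\exp(L^{3/4})\rceil$ and $\alpha=1/L$, and assume $\min(p,q)\ge K^4$. Consider any sequence of positive definite $U,V$ and decompositions \eqref{eq:split} with $\min_{i,j}\omega_{ij}$ bounded away from zero. Suppose that the entries belong to $S$ independently with probability $\pi$, independently of the noise, where $\pi\le K^{-4}$ and $N\pi\to\infty$. For a fixed $\beta\in\mathbb R$ and any prescribed signs, let
\[
|\mu_{ij}|=\sigma_{ij}\omega_{ij}\big\{\sqrt{2\log(1/\pi)}+\beta\big\},\qquad (i,j)\in S.
\]
With the error rates averaged over $S$, the following hold.
\begin{itemize}
\item[(a)] The tasting method has $\FDR+\FNR\le\Phi(-\beta)+o(1)$.
\item[(b)] If $\Gamma_1$ and $\Gamma_2$ are diagonal, every procedure based on $X$ has $\FDR+\FNR\ge\Phi(-\beta)-o(1)$, even if it knows $U$, $V$, $\pi$ and $\beta$.
\end{itemize}
\end{theorem}

The conditions on $p$, $q$ and $\pi$ hold whenever $\min(p,q)\ge N^{c}$ and $\pi=N^{-c'}$, with fixed $c>0$ and $0<c'<1$. The tuning does not depend on $c$, $c'$ or $\beta$.

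With $\omega_{ij}=1$, part (a) applies to every $U$ and $V$, and part (b) applies to identity matrices. Hence $\Phi(-\beta)$ is the asymptotic minimax risk over all double dependencies, whether or not they are known. In a strict factor model covered by the theorem, the two parts give optimality at each individual covariance.

\subsection{Limits of a Single Matrix}

The following statements hold for all $p$ and $q$.

\begin{proposition}\leavevmode
\begin{itemize}
\item[(a)] There is an absolute constant $c_0>0$ such that, for every estimator $\widehat\sigma(X)>0$, some $U=\Id+aa^\top$ and $V=\Id+bb^\top$ give $\PP(|\log(\widehat\sigma/\sigma_{11})|\ge c_0)\ge c_0$ at $\mu=0$.
\item[(b)] Suppose a procedure has $\FDR\le\alpha$ whenever $X$ has independent centered normal entries with arbitrary variances. Let $U$ and $V$ be identity matrices, and draw the means on any fixed support independently from $\mathcal N(0,\theta^2)$. For every $\theta>0$, the procedure makes a rejection with probability at most $\alpha$.
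\item[(c)] Suppose a procedure has $\FDR\le\alpha$ at $\mu=0$ for all $U,V$. Let $v^{-2}=(U^{-1})_{pp}(V^{-1})_{qq}$, so that $v^2$ is the variance of $X_{pq}$ given all other entries. For all $\theta,\epsilon>0$ there are $U$, $V$ and a mean whose only nonzero entry is $\mu_{pq}=\pm\theta v$, under which the procedure makes a rejection with probability at most $\alpha+\epsilon$.
\end{itemize}
\end{proposition}

By (a), plugging in estimated marginal variances cannot reproduce the $z$-tests, even with one factor per axis. By (b), a valid method that treats the vectorized covariance as unrestricted has only trivial power against such signals. By (c), the factor oracle in Theorem 2 cannot be upgraded to a guarantee at every entry in terms of the full conditional variance.

\section{Discussion}

The Kronecker structure and the sparsity of the signals together can replace replication. Our results concern control of false discoveries and power. They do not estimate the realized false discovery proportion of the ordinary $t$-tests.

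The exponents have not been optimized, and $\epsilon_K$ decays very slowly. Condition \eqref{eq:K} is far from holding for a $64\times256$ EEG array, and we report no numerical study. Proposition 1 does not rely on large dimensions, so it may be a starting point for a practical version.

The proofs use exact separability and sparsity within every row and column. We do not know whether the excluded rows and columns in Theorem 2 are necessary. They play no part in Theorem 1.

\section{Appendix}

Multiplying the rows and columns of $X$ by positive constants multiplies $\widehat\mu_{ij}$, $\widehat\tau_{ij}$, $\tau_{ij}$ and $\sigma_{ij}$ by the same factor. It changes neither the case that applies in \eqref{eq:se} nor the ratio $u_i/(w_i^2\tr G)$. Until the end of the proof of Theorem 2, we therefore assume $U=\Sigma_1$ and $V=\Sigma_2$. Write $\widetilde U=DUD$ and $\rho=L^7$.

\begin{lemma}
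(i) If every null p-value $P$ satisfies $\PP(P\le t)\le t$ for all $t\in[0,1]$, the step-up rule \eqref{eq:BY} has $\FDR\le\alpha$ under any dependence.

(ii) If $z$ is standard normal, $B\succeq0$ and $x>0$, then with probability at least $1-2e^{-x}$,
\[
|z^\top Bz-\tr B|\le2\|B\|_F\sqrt x+2\|B\|x.
\]
\end{lemma}

Part (i) is due to Benjamini and Yekutieli (2001), and part (ii) is Lemma 1 of Laurent and Massart (2000). We also use the Chernoff bound: a sum of independent indicators with mean $\nu$ is at least $x\ge\nu$ with probability at most $(e\nu/x)^x$.

Suppose that $G\succeq0$ is fixed with $0<\|G\|\le\tr G/\rho$. Let $z\in\mathbb R^K$, $\zeta\in\mathbb R^h$ and $\Xi\in\mathbb R^{K\times h}$ each be standard normal, with any dependence between them. Outside an event of probability $6N^{-3}$,
\begin{equation}\label{eq:conc}
\left|\frac{z^\top Gz}{\tr G}-1\right|+\left|\frac{\|\zeta\|^2}{h}-1\right|
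+\left\|\frac{\Xi^\top G\Xi}{\tr G}-\Id\right\|\le CL^{-3/2}.
\end{equation}
For the first two terms, use Lemma 1(ii) with $x=3L$ and note that $\|G\|_F\le\tr G/\sqrt\rho$. For the third, take a $1/4$-net of the unit sphere of $\mathbb R^h$ with at most $9^h$ points. Apply the lemma to $\Xi v$ for each $v$ in the net, with $x=3L+h\log9$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net.

\medskip\noindent{\bf Proof of Proposition 1:}

Gaussian regression gives
\[
X_{\cdot,T^c}=X_{\cdot,T}V_{T,T}^{-1}V_{T,T^c}+X',
\]
where $X'\sim\MN(0,U,V')$ is independent of $X_{\cdot,T}$. Since $J_0\subset T$, the linear map $x\mapsto(\ell_i^\top x,\,Q(Dx)_I)$ is determined by $X_{\cdot,T}$. It sends every column of $X_{\cdot,T}$ to zero, because $A^+A=\Id$ and $QA=0$. The array in the proposition is therefore the image of $X'_{\cdot,\{j\}\cup H}$ under this map. \qed

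\medskip
In the next two lemmas, the round is computed from the noise $W$, and $\widetilde W=DW$. Let $Q_t$ be the projection of $\mathbb R^I$ orthogonal to the columns $j_1,\dots,j_{d+t}$ of $\widetilde W_{I,\cdot}$. Put $G_t=Q_t\widetilde U_{I,I}Q_t$ and $g_t=\tr G_t$, so that $G=G_k$. Call an integer $t\in[0,K^{1/2}]$ \emph{bad} if
\[
g_t\ge N^{-60}\tr\widetilde U_{I,I}\qquad\text{and}\qquad\|G_t\|>g_t/\rho.
\]
The set of bad integers is a function of $(W,i_0,I,J)$. It is therefore independent of $k$.

\begin{lemma}
With probability at least $1-N^{-3}$, at most $CL^{15}$ integers are bad. On that event, $\PP(k\text{ is bad}\mid W,i_0,I,J)\le L^{-2}$.
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by $(i_0,I,J)$ and the columns $j_1,\dots,j_{d+t}$ of $W$. As in Proposition 1, given $\mathcal F_t$, the vector $x=Q_t\widetilde W_{I,j_{d+t+1}}$ is centered normal, with covariance a positive multiple of $G_t$. Also $Q_{t+1}=Q_t-xx^\top/\|x\|^2$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $G_t$, it follows that
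\[
g_t-g_{t+1}=\frac{x^\top G_tx}{\|x\|^2}=\frac{\sum_a\lambda_a^2z_a^2}{\sum_a\lambda_az_a^2},
\]
where $z$ is conditionally standard normal. We have $z_1^2\ge1/4$ with probability above $0.6$. By Markov's inequality, the denominator is at most $4g_t$ with probability at least $3/4$. Thus $g_t-g_{t+1}\ge\lambda_1^2/(16g_t)$ with conditional probability at least $1/3$.

Call $t$ a \emph{drop} if it is bad and $g_{t+1}\le\{1-1/(16\rho^2)\}g_t$. Given $\mathcal F_t$, a bad $t$ is a drop with probability at least $1/3$. The sequence $g_t$ is nonincreasing, and $g_t\ge N^{-60}g_0$ at every bad $t$. Hence there are at most $960\rho^2L+1$ drops.

Since $1-(1-e^{-1})/3\le e^{-1/5}$, successive conditioning gives
\[
\E\exp\big(\#\{\text{bad }t\}/5-\#\{\text{drops}\}\big)\le1.
\]
With probability at least $1-e^{-3L}$, the number of bad integers is therefore at most $5(960\rho^2L+1+3L)\le CL^{15}$. Each value of $k$ has probability at most $K^{-1/4}\le L^{-35/2}$, which gives the second claim.
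\end{proof}

\begin{lemma}
Fix Step 1, $i\notin I$ and $j\notin J$. Outside an event of probability $CN^{-3}$, the following hold.

(i) If the first case of \eqref{eq:se} applies and $k$ is not bad, then $\tau_{ij}\le\widehat\tau_{ij}\le(1+2/L)\tau_{ij}$.

(ii) If the second case applies, then $\tau_{ij}\le\widehat\tau_{ij}\le N^{11}\tau_{ij}$ and $w_i^2g_kV'_{jj}\le N^{-30}$.
\end{lemma}

\begin{proof}
Condition on $W_{\cdot,T}$. By Proposition 1, we may write
\begin{gather*}
y_j=(V'_{jj})^{1/2}G^{1/2}z,\qquad
(y_a)_{a\in H}=G^{1/2}\Xi(V'_{H,H})^{1/2},\qquad
\widehat\mu_{i,H}=u_i^{1/2}\zeta^\top(V'_{H,H})^{1/2},\\
y_{j_K}=(V'_{j_Kj_K})^{1/2}G^{1/2}z',\qquad
\widehat\mu_{ij_K}=(u_iV'_{j_Kj_K})^{1/2}\zeta',
\end{gather*}
where each of $z,\Xi,\zeta,z',\zeta'$ is standard normal. We use no independence between them. Let $z_1$ and $z_1'$ be the coordinates of $z$ and $z'$ along a leading eigenvector of $G$.

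Outside an event of unconditional probability $CN^{-3}$, all of the following hold:
\begin{itemize}
\item every entry of $W$ has absolute value in $[N^{-4},N]$;
\item $|z_1|,|z_1'|,|\zeta'|\ge N^{-3}$ and $\|z\|^2,\|z'\|^2,|\zeta'|^2\le N$;
\item inequality \eqref{eq:conc} holds if $\|G\|\le g_k/\rho$.
\end{itemize}
Here we used $K\le N^{1/8}$. Since $g_k/N\le\|G\|\le g_k$ and $\tr\widetilde U_{I,I}=\sum_{l\in I}w_l^{-2}$, these bounds give
\begin{equation}\label{eq:crude}
N^{-7}\le\frac{z^\top Gz}{g_k}\le N,\qquad
N^{-7}\le\frac{z^\top Gz}{(z')^\top Gz'}\le N^7,\qquad
N^{-8}\le\frac{\|\widetilde W_{I,j}\|^2}{\tr\widetilde U_{I,I}}\le N^2.
\end{equation}
They also give $w_i^2/w_l^2\le N^{10}$ for all $l$, so that $w_i^2\tr\widetilde U_{I,I}\le N^{11}$.

In the first case, $V'_{jj}\le1$ and \eqref{eq:crude} imply $Ng_k\ge\|y_j\|^2\ge N^{-58}\tr\widetilde U_{I,I}$. If $k$ is not bad, we must then have $\|G\|\le g_k/\rho$. By \eqref{eq:conc},
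\[
\frac{\widehat\tau_{ij}^2}{(1+L^{-1})^2\tau_{ij}^2}
=\frac{z^\top Gz}{g_k}\cdot\frac1h\,\zeta^\top\Big(\frac{\Xi^\top G\Xi}{g_k}\Big)^{-1}\zeta=1+O(L^{-3/2}).
\]
This proves (i).

In the second case,
\[
\frac{\widehat\tau_{ij}^2}{\tau_{ij}^2}=N^{14}|\zeta'|^2\frac{z^\top Gz}{(z')^\top Gz'}\in[N,N^{22}].
\]
Moreover, $N^{-7}g_kV'_{jj}\le\|y_j\|^2\le N^{-48}\tr\widetilde U_{I,I}$. Multiplying by $N^7w_i^2$ completes (ii).
\end{proof}

\noindent{\bf Proof of Theorem 1:}

Fix a null entry $(i,j)$. By a union bound, a round fails to be clean with probability at most
\begin{equation}\label{eq:dirty}
\{(K+2)K+K\}K^{-3}\le2/K\le L^{-2}.
\end{equation}
These failures are independent across rounds. By the Chernoff bound, $L^2/4$ or more of them occur with probability at most $(4e/L)^{L^2/4}\le N^{-3}$.

The event in Lemma 2 holds in all rounds with probability at least $1-L^3N^{-3}$. Condition on $W$ and on all the triples $(i_0,I,J)$. On that event, the rounds have bad $k$ independently, each with probability at most $L^{-2}$. The same Chernoff bound applies to their number. Finally, apply Lemma 3 in every round with $i\notin I$ and $j\notin J$.

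For round $b$, let $P_b^\circ=2\Phi(-|\widehat\mu_{ij}(W)|/\tau_{ij})$, with $\tau_{ij}$ also computed from $W$. Set $P_b^\circ=1$ if $i\in I$ or $j\in J$. Proposition 1 gives $\PP(P_b^\circ\le x)\le x$. By \eqref{eq:clean} and the preceding bounds, there is an event of probability at most $CL^3N^{-3}\le N^{-2}$ outside which the p-value of round $b$ is at least $P_b^\circ$ for all but at most $L^2/2$ rounds.

Outside this event, $P^*_{ij}\le x$ forces at least $L^2/2$ of the $P_b^\circ$ to be at most $x$. Markov's inequality gives
\[
\PP(P^*_{ij}\le x)\le N^{-2}+\frac{L^3x}{L^2/2}=N^{-2}+2Lx.
\]
For $N^{-2}\le t<1$, take $x=(t-N^{-2})/(2L)$. For $t<N^{-2}$, the event $P_{ij}\le t$ is empty, and the case $t=1$ is trivial. Lemma 1(i) now gives the FDR bound. \qed

\medskip\noindent{\bf Proof of Proposition 2:}

Let $\kappa>0$ be the third largest eigenvalue of $V_{J_0,J_0}$, and put $\delta=Cd/\log K$ with $C$ large enough. Let $a_i$ be the probability that at least one of
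\begin{equation}\label{eq:row}
i\notin I,\qquad u_i\le2w_i^2g_k,\qquad
u_i\le\frac{(\Gamma_1)_{ii}+d^9\delta/\kappa}{(1-K^{-1/4})^2}
\end{equation}
fails. Let $b_j$ be the probability that at least one of
\begin{equation}\label{eq:col}
j\notin J,\qquad V'_{jj}\le2\kappa,\qquad V'_{jj}\le(\Gamma_2)_{jj}+CK^{-1/24}
\end{equation}
fails. When \eqref{eq:row} and \eqref{eq:col} both hold, $\kappa$ cancels, and
\[
\tau_{ij}^2=u_iV'_{jj}\le\omega_{ij}^2+Cd^{10}/\log K\le\omega_{ij}^2+\eta/2.
\]
It remains to show that \eqref{eq:row} and \eqref{eq:col} fail with probability at most $C/d$ when $i$ and $j$ are drawn uniformly, independently of everything else.

\smallskip\emph{Rows.} We have $\PP(i\in I)=K/p\le1/d$. Condition on $i\notin I$, and put $\bar I=I\cup\{i\}$. Given $(\bar I,W,i_0,J,k)$, the index $i$ is uniform on $\bar I$.

Let $\bar U=\widetilde U_{\bar I,\bar I}$, let $\bar Q$ be the projection orthogonal to the columns of $\widetilde W_{\bar I,T}$, and let $\bar G=\bar Q\bar U\bar Q$. The vector with coordinate $1$ at $i$ and coordinates $-\widetilde W_{i,T}A^+$ on $I$ has minimum norm among the vectors in the range of $\bar Q$ whose $i$th coordinate is $1$. It therefore equals $\bar Qe_i/\bar Q_{ii}$, where $e_i$ is the coordinate vector. Also $Q$, extended by zeros, equals $\bar Q-\bar Qe_ie_i^\top\bar Q/\bar Q_{ii}$. Hence
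\begin{equation}\label{eq:loo}
u_i=w_i^2\,\bar G_{ii}/\bar Q_{ii}^2,\qquad g_k=\tr\bar G-\bar G_{ii}/\bar Q_{ii}.
\end{equation}

The mean of $1-\bar Q_{ii}$ is at most $(d+K^{1/2})/(K+1)\le2K^{-1/2}$. At most three indices $l$ have $\bar G_{ll}>\tr\bar G/4$. Thus, with probability at least $1-CK^{-1/4}$,
\[
\bar Q_{ii}\ge1-K^{-1/4}\ge1/2\qquad\text{and}\qquad\bar G_{ii}\le\tr\bar G/4.
\]
On this event, \eqref{eq:loo} gives $g_k\ge\tr\bar G/2\ge2\bar G_{ii}$, and so $u_i\le2w_i^2g_k$.

For the last inequality in \eqref{eq:row}, let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\bar\Gamma=(D\Gamma_1D)_{\bar I,\bar I}$. They do not depend on $k$, and their sum is at most $\tr\bar U$. Put $r=\lfloor k/\log K\rfloor\ge K^{1/8}$. Let $\Theta$ be $\bar\Gamma$ with its $r$ largest eigenvalues replaced by zero. Then $\bar U=BB^\top+\Theta$ for a matrix $B$ with $2r$ columns, and
\begin{equation}\label{eq:delta}
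\bar G_{ll}\le\bar\Gamma_{ll}+\Delta_l,\qquad
\Delta_l=(\bar QBB^\top\bar Q)_{ll}+|(\bar Q\Theta\bar Q-\Theta)_{ll}|.
\end{equation}
We bound the two parts of $\sum_l\Delta_l$ in turn. Let $\mathcal G$ be generated by $(\bar I,i_0,J)$ and $W_{\cdot,J_0}$.

First condition on $\mathcal G$ and $k$. Regress the columns in $T\setminus J_0$ on those in $J_0$, using the population coefficients, and whiten the residuals with their population column covariance. This produces a matrix $\Omega$ with $k$ independent $\mathcal N(0,\bar U)$ columns, all in the span of $\widetilde W_{\bar I,T}$. On an enlarged probability space, write $\Omega=B\Xi_1+\Theta^{1/2}\Xi_2$, with independent standard normal $\Xi_1$ and $\Xi_2$. From $\bar Q\Omega=0$ we get
\[
\bar QB=-\bar Q\Theta^{1/2}\Xi_2\Xi_1^\top(\Xi_1\Xi_1^\top)^{-1}.
\]
Since $\bar Q$ is a contraction, the mean of the inverse Wishart distribution gives
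\[
\E\big(\|\bar QB\|_F^2\mid\mathcal G,k\big)\le\frac{2r}{k-2r-1}\tr\Theta\le\frac{3\tr\bar U}{\log K}.
\]

Next, let $\Pi=\Id-\bar Q$. Then $\bar Q\Theta\bar Q-\Theta=-\Pi\Theta-\bar Q\Theta\Pi$. Each term on the right has rank at most $d+k$, and its singular values are bounded by those of $\Theta$. The sum of the absolute diagonal entries of a matrix is at most the sum of its singular values. Therefore
\[
\sum_l|(\bar Q\Theta\bar Q-\Theta)_{ll}|\le2\sum_{r<a\le3k}\gamma_a.
\]
A fixed index $a$ appears in this sum only if $a/3\le k<a\log K$. By the law of $k$, this has probability at most $C\{1+\log(3\log K)\}/\log K\le Cd/\log K$. Combining the two parts gives
\[
\E\Big(\sum_{l\in\bar I}\Delta_l\Bigm|\mathcal G\Big)\le\delta\tr\bar U=\delta\sum_{l\in\bar I}w_l^{-2}.
\]

Let $m_0=\max_{a\in J_0}|W_{i_0a}|$, so that $w_l^{-2}\le m_0^2\|W_{l,J_0}\|^{-2}$. Given $(\bar I,i_0,J)$, the variable $\|W_{l,J_0}\|^2$ is stochastically at least $\kappa\chi_3^2$, and $\E(1/\chi_3^2)=1$. Both $\kappa$ and $m_0$ are $\mathcal G$-measurable, and $i$ is uniform on $\bar I$. Hence $\E(\kappa\Delta_i/m_0^2)\le\delta$.

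By Markov's inequality and the boundedness of the normal density, with probability at least $1-C/d$,
\[
\kappa\Delta_i/m_0^2\le d\delta,\qquad m_0^2\le d^2,\qquad
\|W_{i,J_0}\|^2\le d^2,\qquad\min_{a\in J_0}|W_{i_0a}|\ge d^{-2}.
\]
Then $w_i^2\le d^6$ and $w_i^2\Delta_i\le d^9\delta/\kappa$. Since $w_i^2\bar\Gamma_{ii}=(\Gamma_1)_{ii}$, equations \eqref{eq:loo} and \eqref{eq:delta} give the last inequality in \eqref{eq:row}.

\smallskip\emph{Columns.} We have $\PP(j\in J)=K/q\le1/d$. Given $j\notin J$, the list $(j_1,\dots,j_K,j)$ is exchangeable and independent of $k$.

Let $R_0$ be the restriction of $V$ to the set $J_0\cup\{j\}$. Let $\Pi_0$ project onto three leading eigenvectors of $R_0$, chosen as a function of this set. By interlacing, the fourth largest eigenvalue of $R_0$ is at most $\kappa$, so $R_0^{-1}\succeq(\Id-\Pi_0)/\kappa$. Conditioning on more columns reduces the variance, and hence
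\[
V'_{jj}\le\frac1{(R_0^{-1})_{jj}}\le\frac{\kappa}{1-(\Pi_0)_{jj}}.
\]
By exchangeability, $(\Pi_0)_{jj}$ has mean $3/(d+1)$. Thus $V'_{jj}\le2\kappa$ with probability at least $1-6/d$.

Now let $R$ and $\Gamma$ be the restrictions of $V$ and $\Gamma_2$ to $T\cup\{j\}$. Put $\lambda=K^{1/24}$, and for $F\succeq0$ define
\[
f(F)=\lambda F(F+\lambda\Id)^{-1}=\lambda\Id-\lambda^2(F+\lambda\Id)^{-1}\preceq F.
\]
The vector $v=\lambda(R+\lambda\Id)^{-1}e_j$ satisfies $v_j=1-f(R)_{jj}/\lambda\ge1-1/\lambda$ and $v^\top Rv\le f(R)_{jj}$. Since $V'_{jj}$ is the minimum of $x^\top Rx$ subject to $x_j=1$,
\[
V'_{jj}\le\frac{f(R)_{jj}}{(1-1/\lambda)^2}
\le\frac{(\Gamma_2)_{jj}+\{f(R)-f(\Gamma)\}_{jj}}{(1-1/\lambda)^2}.
\]
The matrix $f(R)-f(\Gamma)$ is positive semidefinite, with rank at most $K^{1/8}$ and norm at most $\lambda$. By exchangeability, its $(j,j)$ entry has mean at most $K^{1/8}\lambda/K^{1/4}=K^{-1/12}$. That entry is therefore at most $K^{-1/24}$ with probability at least $1-K^{-1/24}$. This gives the last inequality in \eqref{eq:col}. \qed

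\medskip\noindent{\bf Proof of Theorem 2:}

Let $\mathcal I=\{i:a_i\le d^{-1/2}\}$ and $\mathcal J=\{j:b_j\le d^{-1/2}\}$. By Proposition 2 and Markov's inequality, these sets have the required sizes. Fix $(i,j)\in S\cap(\mathcal I\times\mathcal J)$, and put
\[
\theta=|\mu_{ij}|/(\omega_{ij}^2+\eta)^{1/2},\qquad t_s=2\Phi(-z_s)\le e^{-z_s^2/2}=\frac{s}{NL^5}.
\]

Consider one round, with $\tau_{ij}$ computed from $W$. Apply \eqref{eq:dirty}, Proposition 2 and Lemmas 2 and 3. Outside an event of probability $Cd^{-1/2}$, the round is clean, $i\notin I$, $j\notin J$, and one of the following holds:
\begin{itemize}
\item[(A)] $\tau_{ij}\le\widehat\tau_{ij}\le(1+2/L)\tau_{ij}$ and $\widehat\tau_{ij}^2\le(1+2/L)^2(\omega_{ij}^2+\eta/2)\le\omega_{ij}^2+\eta$;
\item[(B)] $\tau_{ij}^2\le\widehat\tau_{ij}^2\le N^{22}\cdot2w_i^2g_kV'_{jj}\le2N^{-8}$.
\end{itemize}
Let $\xi=\operatorname{sign}(\mu_{ij})\widehat\mu_{ij}(W)/\tau_{ij}$. If $i\in I$ or $j\in J$, let $\xi$ be an independent standard normal variable instead. Then $\xi\sim\mathcal N(0,1)$. On the event just described, \eqref{eq:clean} gives
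\[
\frac{|\widehat\mu_{ij}(X)|}{\widehat\tau_{ij}}\ge\frac{|\mu_{ij}|}{\widehat\tau_{ij}}+\xi\,\frac{\tau_{ij}}{\widehat\tau_{ij}}.
\]
Suppose that $\theta\ge1$ and $|\xi|\le\sqrt L$. The right side is at least $\theta+\xi-2/\sqrt L$ under (A). It is at least $N^4\sqrt{\eta/2}-\sqrt L\ge z_s$ under (B). Hence the p-value of the round is at most $t_s$ with probability at least $\Phi(\theta-z_s)-Cd^{-1/2}$. If $\theta<1$, this bound is trivial, because $\Phi(1-z_s)\le1/L$.

The fraction of rounds with p-value at most $t_s$ is at most $\mathbf 1\{P^*_{ij}\le t_s\}+1/L$. Taking expectations gives
\begin{equation}\label{eq:power}
\PP(P^*_{ij}\le t_s)\ge\Phi(\theta-z_s)-Cd^{-1/2}.
\end{equation}

Let $s'$ be the number of entries of $S$ with $P^*_{ij}\le t_s$. Each of them has $P_{ij}\le3s/(NL^4)$. The $s'$th critical value in \eqref{eq:BY} is at least $s'/(2NL^2)$, so all of them are rejected if $s'\ge6s/L^2$. In every case, $|\mathcal R\cap S|\ge s'-6s/L^2$. Taking expectations and summing \eqref{eq:power} proves the theorem. \qed

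\medskip\noindent{\bf Proof of Theorem 3:}

Put $z_\pi=\sqrt{2\log(1/\pi)}$. For large $N$, we have $L^{3/8}\le z_\pi\le\sqrt{2L}$, and \eqref{eq:K} holds.

(a) By the Chernoff bound, a given row or column violates the definition of $\mathcal S_K$ with probability at most $(e/K)^K$. Thus $\PP(\mu\in\mathcal S_K)\to1$, and Theorem 1 gives $\FDR\to0$.

Both $s/(N\pi)$ and $|S\cap(\mathcal I\times\mathcal J)|/s$ tend to $1$ in probability. Since $\log L=o(z_\pi)$, it follows that $z_s-z_\pi\to0$ in probability. Finally, $\eta z_\pi\le CL^{-1/16}$ and the $\omega_{ij}$ are bounded below, so uniformly on $S$,
\[
\frac{|\mu_{ij}|}{\sigma_{ij}(\omega_{ij}^2+\eta)^{1/2}}=z_\pi+\beta+o(1).
\]
Theorem 2, applied conditionally on $S$, gives $\FNR\le\Phi(-\beta)+o(1)$.

(b) We reduce to the independent sequence model, for which the boundary is due to Abraham, Castillo and Roquain (2024), and include a short proof for random supports. Since $\Sigma_2\otimes\Sigma_1\succeq\Gamma_2\otimes\Gamma_1$, the matrix $X$ can be generated by adding independent noise to a matrix with independent $\mathcal N(\mu_{ij},\sigma_{ij}^2\omega_{ij}^2)$ entries. It therefore suffices to treat randomized procedures based on
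\[
x_a=\theta\,\mathbf 1\{a\in S\}+\xi_a,\qquad a=1,\dots,N,
\]
where $\theta=z_\pi+\beta$ and $\xi$ is standard normal.

Fix $\epsilon>0$, and put $\phi=\Phi(\beta+\epsilon)$. If $x_a\le z_\pi-\epsilon$, the posterior probability that $a\in S$ is at most
\[
\frac{\pi}{1-\pi}e^{\theta x_a-\theta^2/2}\le2e^{-\beta^2/2-\epsilon\theta}\to0.
\]
Thus the number of rejected signals with $x_a\le z_\pi-\epsilon$ is $o_P(1)\max(|\mathcal R|,1)$. The number of signals with $x_a>z_\pi-\epsilon$ is $\{\phi+o_P(1)\}s$. If $|\mathcal R|\le s/\phi$, the fraction of missed signals is therefore at least $1-\phi-o_P(1)$. Otherwise, the fraction of false rejections is at least $1-\phi$. Take expectations and let $\epsilon\to0$. \qed

\medskip\noindent{\bf Proof of Proposition 3:}

(a) Draw $a$ and $b$ as independent standard normal vectors. Using further independent standard normal vectors $a^*,b^*$, a scalar $x$ and a matrix $\Xi$, we can write
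\[
X=(a,a^*)\,F\,(b,b^*)^\top+\Xi,\qquad F=\begin{pmatrix}x&1\\1&0\end{pmatrix}.
\]
The matrix $O=(2F-x\Id)/\sqrt{x^2+4}$ is symmetric and orthogonal, and it commutes with $F$. Replace $(a,a^*)$ by $(a,a^*)O$ and $(b,b^*)$ by $(b,b^*)O$. This preserves both $X$ and the joint law of the variables. It changes $\sigma_{11}=\{(1+a_1^2)(1+b_1^2)\}^{1/2}$ to a value $\sigma_{11}'$.

The law of $\log(\sigma_{11}'/\sigma_{11})$ does not depend on $p$ or $q$, and it is not concentrated at zero. Choose $c_0>0$ with $\PP(|\log(\sigma'_{11}/\sigma_{11})|\ge2c_0)\ge2c_0$. On this event, $\log\widehat\sigma$ is at distance at least $c_0$ from $\log\sigma_{11}$ or from $\log\sigma_{11}'$. These two errors have the same probability, so each has probability at least $c_0$. The same bound must hold for some fixed $(a,b)$.

(b) After averaging over the means, $X$ has independent centered normal entries with variances $1$ or $1+\theta^2$. This is one of the null laws in the statement. Under a law with all means zero, the FDR equals the probability of making a rejection.

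(c) By transposition, assume $p\ge q$. Take $V=\Id$, and let the first $p-1$ rows be standard normal. Let $B$ consist of the first $q-1$ rows, and let the last row be
\[
b^\top B+v(z+\chi\theta e_q)^\top,
\]
where $z$ is independent and standard normal. For fixed $b$, $v>0$ and $\chi\in\{0,\pm1\}$, this is a matrix normal model with $(U^{-1})_{pp}=v^{-2}$ and $\mu_{pq}=\chi\theta v$.

Draw $\log v$ uniformly from $[0,t_1]$, and independently draw $b\sim\mathcal N(0,t_2\Id)$. We compare the null $\chi=0$ with the alternative in which $\chi$ is a uniform sign. Condition on the first $p-1$ rows, and let $\nu$ be a unit vector orthogonal to the rows of $B$.

As $t_2\to\infty$, the component of the last row in the row space of $B$ can be replaced by $b^\top B$, at a vanishing cost in the total variation of the joint law. This replacement is independent of the remaining component $v(\nu^\top z+\chi\theta\nu_q)$. Under both hypotheses the remaining component is symmetric. The logarithm of its absolute value is a uniform variable on $[0,t_1]$ plus an independent variable whose law does not depend on $t_1$. Its two laws therefore merge in total variation as $t_1\to\infty$.

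By dominated convergence, the two mixture laws of $X$ are within $\epsilon$ in total variation for suitable $t_1$ and $t_2$. The probability of a rejection is at most $\alpha$ under the null mixture. It is thus at most $\alpha+\epsilon$ under some component of the alternative mixture. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Abraham, K., Castillo, I. and Roquain, \'E. (2024). Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52. arXiv:2109.13601.
\item Allen, G. I. and Tibshirani, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. \emph{J. R. Stat. Soc. B} 74.
\item Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.} 117.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29.
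\item Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. \emph{Ann. Statist.} 49.
\item Efron, B. (2009). Are a set of microarrays independent of each other? \emph{Ann. Appl. Stat.} 3.
\item Fan, J. and Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. \emph{J. R. Stat. Soc. B} 79.
\item Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107.
\item Fischler, M. A. and Bolles, R. C. (1981). Random sample consensus. \emph{Commun. ACM} 24.
\item Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.
\item Friguet, C., Kloareg, M. and Causeur, D. (2009). A factor model approach to multiple testing under dependence. \emph{J. Amer. Statist. Assoc.} 104.
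\item Gagnon-Bartsch, J. A. and Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. \emph{Biostatistics} 13.
\item Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Rev.} 53.
\item Han, X., Sarkar, S. and Zhang, S. (2021). Large-scale multiple testing for matrix-valued data under double dependency. arXiv:2106.09632.
\item He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.
\item Hornstein, M., Fan, R., Shedden, K. and Zhou, S. (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. \emph{J. Amer. Statist. Assoc.} 114.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
\item Meinshausen, N., Meier, L. and B\"uhlmann, P. (2009). P-values for high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 104.
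\item Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19.
\item Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. SODA}.
\item Shen, D., Ding, P., Sekhon, J. and Yu, B. (2023). Same root different leaves: time series and cross-sectional methods in panel data. \emph{Econometrica} 91.
\item Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. \emph{Ann. Statist.} 42.
\end{list}}

\end{document}
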